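# Exploration and Worst-Case Welfare in Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much welfare the generalized second-price auction can guarantee in symmetric Nash equilibrium when ads are ranked by bid times a bid-independent weight, and click-through rates decrease down the page but need not be factorable. With $K$ slots and no exploration, the best guarantee is exactly $1/K$ of the optimal welfare, even if all click-through rates are known. Exploration improves it. If the weights are fixed and ranks are mapped to slots by a lottery that displaces the top ad with probability at most $\epsilon\in[1/K,1]$, the best guarantee is $\Theta(\epsilon^{2/3}K^{-1/3})$. A tuning of the `k-swap` algorithm of Wortman et al. attains this order. If the weights and the lottery may themselves be drawn at random and announced, the best guarantee is exactly $1/H_K$, where $H_K=1+1/2+\cdots+1/K$. It is attained by shuffling a random number of top ads. The lower bounds allow many advertisers, assume that the lottery treats losing ads alike, and hold for every symmetric equilibrium. When advertisers do not overbid, both algorithms keep their guarantees, within a factor of four, in Bayes–Nash equilibrium with arbitrary contexts.

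## 1 Introduction

In a generalized second-price auction, the search engine gives each ad a weight, sorts the ads by weight times bid, and charges each one the least bid that would preserve its rank. The usual justification assumes that the *click-through rate*, or *CTR*, of an ad in a slot is the product of an ad factor and a slot factor. With the ad factor as the weight, every symmetric Nash equilibrium is then efficient [8, 19].

Wortman, Vorobeychik, Li, and Langford [20] drop this assumption but keep the auction. Their `k-swap` algorithm learns the CTR of every ad in every slot by occasionally exchanging ads while leaving prices attached to ranks. They treat these exchanges as the cost of learning, and bound their effect on incentives and revenue. Two questions remain. Once the search engine has learned $K$ numbers for each ad, which single weight should it derive from them? And should it then stop exploring?

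We answer both questions for the objective of worst-case equilibrium welfare. Call the worst-case ratio of optimal welfare to equilibrium welfare the *loss*. Throughout, the search engine's choices may depend on the CTRs but not on the bids. Swapping probabilities depend on an ad's rank and not on its identity, and all losing ads are treated alike.

1. **Without exploration, the best loss is exactly $K$.** The lower bound needs only two kinds of ads, each with geometrically decreasing CTRs.
2. **With fixed weights and swaps at rate at most $\epsilon$, the best loss is $\Theta(\min\{K,K^{1/3}\epsilon^{-2/3}\})$.** A suitable distribution of swapping distances makes `k-swap` optimal, up to a constant, among all lotteries from ranks to slots.
3. **When the weights and swaps are drawn at random and announced, the best loss is exactly $H_K\approx\ln K$.** With four slots this is $2.08$ in place of $4$, and with ten it is $2.93$ in place of $10$.

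A search engine that keeps this auction and wants the best worst-case guarantee should therefore continue to explore after it has nothing left to learn. The reason is that swapping creates factorability. If the top $k$ ads are shuffled, each ad has the same effective CTR in all of the top $k$ ranks, and one weight describes it exactly. These are worst-case statements, and exploration can still reduce welfare on a particular instance.

The efficiency of the auction with factorable CTRs is studied by Lucier and Paes Leme [13] and Caragiannis et al. [5]. The closest work on non-factorable CTRs is that of Cavallo and Wilkens [6] and Elzayn et al. [9]. They study auctions that choose a winner separately for each slot or solve an assignment problem, and the latter prove constant bounds on the loss. Such auctions give up the single ranking that [20] set out to preserve. Thompson and Leyton-Brown [18] study position auctions computationally in several richer models. Abrams et al. [1] bound the cost of a single bid when values depend on the slot, and Roughgarden and Tardos [15] treat externalities between ads. Work on exploration in these auctions has measured its cost [16, 17] or the value of the information it gathers [12]. We know of no earlier tight bound for a single ranking with arbitrary decreasing CTRs.

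Several of our tools are borrowed. Mixing multi-unit auctions is a standard device in position auctions (see, e.g., [7]). Harmonic instances are familiar from envy-free pricing [10], and advertisers who want only a prefix of the slots appear in [2]. The deviation to half of one's value in Section 8 is from [5, 13].

## 2 Notation and Definitions

There are $K\ge2$ slots and $N>K$ advertisers. Advertiser $i$ has value $v_i\ge0$ per click and CTR $c_i^s$ in slot $s$, where $1\ge c_i^1\ge\cdots\ge c_i^K>0$. In all of our lower bounds the CTRs can be taken to be strictly decreasing. Write $C_i^j=\sum_{s\le j}c_i^s$. The optimal welfare is
$$\mathrm{OPT}(v)=\max\sum_{s=1}^K v_{i_s}c_{i_s}^s,$$
where the maximum is over distinct advertisers $i_1,\dots,i_K$.

Advertiser $i$ has a weight $w_i>0$ and submits a bid $b_i$. We call $w_ib_i$ its *score* and $\theta_i=w_iv_i$ its *weighted value*. Ads are ranked by score. Ranks $1,\dots,K$ are *positions* $1,\dots,K$. The remaining ads are *losers* and share position $K+1$. For $r\le K$, let $p_r$ be the score at rank $r+1$, and set $p_{K+1}=0$. In position $r$, advertiser $i$ pays $p_r/w_i$ per click, wherever its ad is shown.

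A *swap matrix* gives the probability $M(r,s)$ that a given ad in position $r$ is shown in slot $s$. Its rows sum to at most one, and for each slot $s$,
$$\sum_{r\le K}M(r,s)+(N-K)M(K+1,s)\le1.$$
We require better ranks to be better lotteries: $\sum_{s\le t}M(r,s)$ must be nonincreasing in $r$ for every $t$. By summation by parts, the *effective CTR*
$$x_i^r=\sum_{s=1}^K M(r,s)c_i^s$$
is then nonincreasing in $r$. The *rate* of $M$ is $1-M(1,1)$. *No exploration* means that $M(r,r)=1$ for every $r\le K$. A *rule* is a pair $(w,M)$.

**Definition 1.** *A* symmetric Nash equilibrium (SNE) *of a rule consists of bids and an ordering consistent with their scores, such that each advertiser $i$, in its position $r$, satisfies*
$$x_i^r(\theta_i-p_r)\ge x_i^t(\theta_i-p_t)\qquad\text{for all }1\le t\le K+1.$$

This is the notion used in [20], applied to effective CTRs. Taking $t=K+1$ shows that utilities are nonnegative. In particular,
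$$p_r\le\theta_i\quad\text{if ad $i$ holds position $r$ and is shown with positive probability.}\tag{1}$$
The welfare $W$ is the sum over advertisers of $v_ix_i^r$, where $r$ is the position of $i$. It equals total utility plus revenue.

The next result is a routine extension of the existence theorem in [4, 20]. Appendix A gives the details.

**Theorem 1.** *Every rule has an SNE for all values and CTRs.*

**Definition 2.** *A* policy *is a distribution over rules. It may depend on the CTRs, but not on values or bids. The rule is drawn and announced, and the advertisers play an SNE of it. The policy has* loss at most $L$ *if $\mathrm{OPT}(v)\le L\cdot E[W]$ for all values and every choice of these equilibria.*

Announcing the rule corresponds to running the auction in phases, as in [20]. Section 8 covers unannounced draws.

Our upper bounds use only a few consequences of equilibrium, which we isolate for later reuse.

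**Definition 3.** *Fix a rule and a vector $z\in\mathbb R_{\ge0}^N$. A* certificate *for $z$ consists of an ordering $\pi$ of the advertisers, numbers $q_1\ge\cdots\ge q_K\ge0$, and numbers $u_i\ge0$, such that*
$$u_i\ge x_i^r(z_i-q_r/w_i)\qquad\text{for all $i$ and all $r\le K$.}\tag{2}$$
*Its* value *is $U+R$, where $U=\sum_iu_i$ and $R=\sum_{r\le K}x_{\pi(r)}^rq_r/w_{\pi(r)}$.*

The ordering, prices, and utilities of an SNE form a certificate for $v$ whose value is $W$.

Our revenue benchmark is the revenue $\mathrm{VCG}(v)\le\mathrm{OPT}(v)$ of the Vickrey–Clarke–Groves mechanism. We use two published facts. First, $\mathrm{VCG}(v)=\sum_sP_s$, where $P$ is the lowest competitive price vector of the assignment market with values $v_ic_i^s$ [11]. Second, if $T$ is a nonempty set of slots with positive prices, at least $|T|+1$ advertisers have a most preferred option in $T$ at prices $P$ [3, Theorem 4]. The options include buying nothing.

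## 3 Welfare Without Exploration

We first show that knowing every CTR is not enough to make a fixed ranking efficient. The example lies in the special case of constant slot ratios considered in [20].

**Theorem 2.** *Without exploration, the weights $w_i=c_i^1$ have loss at most $K$. Conversely, for every $\gamma>0$ there are CTRs for $2K+3$ advertisers with the following property. For any weights there are values with $\mathrm{VCG}(v)>0$ such that every SNE without exploration satisfies*
$$W\le(1/K+\gamma)\,\mathrm{VCG}(v)\le(1/K+\gamma)\,\mathrm{OPT}(v).$$

*Proof.* If $w_i=c_i^1$, advertiser $i$ has utility at least $\theta_i-p_1$, and the revenue is at least $p_1$. Hence $W\ge\max_iv_ic_i^1\ge\mathrm{OPT}/K$.

For the converse, fix a small $\delta>0$. Take $K+2$ *flat* ads with CTRs $(1-\delta)^{s-1}$ and $K+1$ *steep* ads with CTRs $\delta^{s-1}$. Given the weights, let $g$ be a flat ad of largest weight, and choose values as follows.

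- Ad $g$ has weighted value $1+\delta$.
- Every other flat ad has value $(1-\delta)/w_g$, and so has weighted value below $1$.
- The $K$ steep ads of largest weight have weighted value $1$. Let $V$ be the largest of their values.
- The last steep ad has value $V$, and so has weighted value at most $1$.

At least $K+1$ ads have weighted value at least $1$. In any SNE one of them loses and has utility zero, so $p_r\ge1$ for all $r\le K$. By (1), no flat ad other than $g$ wins a slot. If a steep ad held slot 1, then $p_1=1$, and $g$ would strictly prefer slot 1 to its own position. Thus $g$ holds slot 1, and
$$W\le(1+\delta)/w_g+K\delta V.$$

In the competitive allocation, one of the other flat ads has no slot, so $P_s\ge(1-\delta)^K/w_g$ for every $s$. Also, some steep ad of value $V$ is not in slot 1, so $P_1\ge(1-\delta)V$. Therefore
$$\frac{W}{\mathrm{VCG}(v)}\le\frac{1+\delta}{K(1-\delta)^K}+\frac{K\delta}{1-\delta},$$
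which tends to $1/K$ as $\delta\to0$. □

The steep ads get almost no clicks in the lower slots. Since they pay only for clicks, they have no reason to leave.

## 4 An Optimal Algorithm for Exploration

The `k-shuffle` policy (Algorithm 1) draws a depth $k$ and shuffles the top $k$ ads. Its weights are, up to scaling, the relevance scores $\sum_sc_i^s$ suggested in [20], with the sum cut off at that depth.

**Algorithm 1** The `k-shuffle` policy.

```
Draw k from {1, ..., K}, where
    Pr(k) = 1/((k+1) H_K) for k < K,  and  Pr(K) = 1/H_K
Set w_i ← (c_i^1 + ... + c_i^k)/k for every advertiser i
for each query do
    Rank the ads by w_i b_i and set the usual prices per click
    Show ranks 1, ..., k in slots 1, ..., k in uniformly random order
    Show each rank r = k+1, ..., K in slot r
end for
```

The probabilities sum to one because $\sum_{k<K}1/(k+1)=H_K-1$.

**Theorem 3.** *The `k-shuffle` policy has loss at most $H_K$. More generally, if a certificate for $z$ is chosen for each depth, its expected value is at least $\mathrm{OPT}(z)/H_K$.*

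*Proof.* Let $i_1,\dots,i_K$ be optimal for $z$, and write $o_s=z_{i_s}c_{i_s}^s$.

Fix the depth $k$. For all $i$ and all $r\le k$ we have $x_i^r=w_i$. Hence $R\ge kq_k$, and (2) gives $u_i\ge w_iz_i-q_k$. For $s\le k$ we also have $w_i\ge(s/k)c_i^s$, since CTRs are nonincreasing. It follows that
$$U+R\ge\sum_{s\le k}(u_{i_s}+q_k)\ge\sum_{s\le k}w_{i_s}z_{i_s}\ge\sum_{s\le k}\frac sk\,o_s.$$
Averaging over $k$, the coefficient of $o_s$ is
$$\frac{s}{H_K}\left(\sum_{k=s}^{K-1}\frac1{k(k+1)}+\frac1K\right)=\frac1{H_K}.\qquad\square$$

*Example 1.* Let $K=4$. Five steep ads have value $1$ and CTRs $(0.2,0.001,0.001,0.001)$. Five flat ads have value $0.9$ and CTR $0.2$ in every slot. Then $\mathrm{OPT}=0.74$.

At depth 1 there is no exploration, and the steep ads have the higher weighted value. One of them loses, so prices are high enough to exclude the flat ads, and $W=0.203$. At every greater depth the flat ads have the higher weighted value. They take all four slots, and $W=0.72$. Depth 1 has probability $6/25$, so $E[W]\approx0.60$.

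Other fixed weights would handle these particular values. Theorem 2 shows that, in general, no fixed choice handles all values. □

## 5 Welfare During Pairwise Swapping

We now ask what can be achieved when the weights never change. On each query, `k-swap` draws a distance $k$ from a distribution $\mu$ on $\{1,\dots,K\}$. It then exchanges disjoint pairs of positions that are $k$ apart, with a uniformly random loser standing in for position $K+1$. For any $\epsilon\le1/2$, the procedure in [20] can make every such pair swap with probability $\epsilon$.

Let $\bar M$ be the stochastic matrix on $\{1,\dots,K+1\}$ with off-diagonal entries $\bar M(r,s)=\epsilon\mu(|r-s|)$. The swap matrix of `k-swap` is obtained by deleting its last column and dividing its last row by $N-K$. The rate is $\epsilon$, and each ad moves with probability at most $2\epsilon$.

**Lemma 1.** *If $\epsilon\le1/2$ and $\mu$ is nonincreasing, then `k-swap` defines a swap matrix, and for all $i$ and all $j\le K$,*
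$$x_i^j\ge\max\{c_i^j/2,\ \epsilon\mu(j)C_i^j\}.$$

*Proof.* Fix $t\le K$ and let $F(r)=\sum_{s\le t}\bar M(r,s)$. For $r\le t$ we have $F(r)=1-\epsilon\sum_{s=t+1}^{K+1}\mu(s-r)\ge1/2$. For $r>t$ we have $F(r)=\epsilon\sum_{s\le t}\mu(r-s)\le1/2$. Both expressions are nonincreasing in $r$, so $F$ is nonincreasing. Dividing the last row by $N-K$ preserves this.

Taking $t=r=j$ gives $x_i^j\ge c_i^j/2$. Comparing rows $j$ and $j+1$ of $\bar M$ gives
$$x_i^j\ge\sum_{s\le j}\epsilon\mu(j+1-s)c_i^s\ge\epsilon\mu(j)C_i^j.\qquad\square$$

Assume $K\ge4$ and $0<\epsilon\le1/2$. Set
$$m=\lceil(\epsilon K)^{1/3}\rceil,\qquad n=m^2.$$
Then $n\le K$. This is clear if $m\le2$, and otherwise $K>2(m-1)^3\ge m^2$.

*Tuned* `k-swap` uses the weights
$$w_i=c_i^n+\frac{\epsilon}{n}C_i^n.$$
With probability $1/2$ it draws the distance uniformly from $\{1,\dots,n\}$. Otherwise it draws $k\le K$ with probability proportional to $m/((m+k-1)(m+k))$. These last terms sum to at most one. Thus $\mu$ is nonincreasing, and
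$$\mu(n)\ge\frac1{2n},\qquad \mu(j)\ge\frac{m}{2(m+j-1)(m+j)}\quad\text{for }j\le K.\tag{3}$$

**Theorem 4.** *For $K\ge4$ and $0<\epsilon\le1/2$, tuned `k-swap` has loss at most $15m/\epsilon$. This is at most $30K^{1/3}\epsilon^{-2/3}$ when $\epsilon\ge1/K$. More generally, every certificate for $z$ satisfies $\mathrm{OPT}(z)\le(15m/\epsilon)(U+R)$.*

*Proof.* Lemma 1 and (3) give $x_i^r\ge x_i^n\ge w_i/4$ for every $i$ and every $r\le n$. Hence
$$q_j\le4R/j\qquad\text{for }j\le n.\tag{4}$$
Let $i$ be the advertiser in slot $s$ of an optimal assignment for $z$. For any rank $j\le K$, (2) gives
$$z_ic_i^s\le\frac{c_i^s}{x_i^j}\,u_i+\frac{c_i^s}{w_i}\,q_j.\tag{5}$$

If $s\ge n$, take $j=n$. Since $c_i^s\le2x_i^n$ and $c_i^s\le w_i$,
$$z_ic_i^s\le2u_i+4R/n.$$

If $s<n$, take $j=\lceil m\sqrt s\rceil$, so that $s\le j\le n$. We have $m+j-1\le2m\sqrt s$ and $m+j\le3m\sqrt s$, so (3) gives $\mu(j)\ge1/(12ms)$. Since $C_i^j\ge sc_i^s$, Lemma 1 yields $x_i^j\ge\epsilon c_i^s/(12m)$. Also $w_i\ge\epsilon sc_i^s/n$. Substituting these bounds and (4) into (5),
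$$z_ic_i^s\le\frac{12m}{\epsilon}u_i+\frac{n}{\epsilon s}\cdot\frac{4R}{m\sqrt s}=\frac m\epsilon\left(12u_i+4s^{-3/2}R\right).$$

Now sum over the slots. Using $K/n\le m/\epsilon$ and $\sum_{s\ge1}s^{-3/2}<2.7$, we obtain
$$\mathrm{OPT}(z)\le\frac m\epsilon(12U+15R).\qquad\square$$

The two parts of $\mu$ have different jobs. The uniform part ensures that any ad in a high rank gets enough clicks for a high price to produce revenue. The decaying part lets an ad that is priced out of the first ranks reach the slots where it performs well. We have not optimized the constants, so the improvement over Theorem 2 is asymptotic in $K$.

## 6 Limits on the Benefit of Exploration

Both lower bounds use the fact that a crowd of strong bidders keeps weaker ones off the page, whatever the swap matrix.

**Lemma 2.** *Suppose that all CTRs are at least $c_{\min}$, and that $K+1$ advertisers have weighted value at least $\tau>0$. If $\theta_i\le\alpha\tau$ with $\alpha<1$, then in every SNE ad $i$ is shown with probability at most*
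$$\frac{K}{(N-K)(1-\alpha)c_{\min}}.$$

*Proof.* One of the $K+1$ advertisers, say $j$, is a loser, and $x_j^{K+1}\le K/(N-K)$. Suppose that $i$ holds position $r$ and is shown with probability $d>0$. By (1), $p_r\le\alpha\theta_j$. The equilibrium condition for $j$ gives
$$\frac{K}{N-K}\,\theta_j\ge x_j^r(\theta_j-p_r)\ge d\,c_{\min}(1-\alpha)\theta_j.\qquad\square$$

**Theorem 5.** *For every $K\ge2$ and $\epsilon\in[1/K,1]$, there are CTRs for $O(K^5)$ advertisers of three kinds with the following property. For every single rule of rate at most $\epsilon$, there are values such that every SNE satisfies*
$$\mathrm{OPT}(v)>\frac{K^{1/3}\epsilon^{-2/3}}{448}\,W.$$

The proof is in Appendix B. It shows that ads which perform well in low slots must have large weights, or a crowd of steep ads will exclude them. But a few such ads of little value can then keep a valuable steep ad out of the top slot.

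For $\epsilon<1/K$, apply Theorem 5 at rate $1/K$ and use the upper bound of Theorem 2. For $\epsilon>1/2$, use Theorem 4 at rate $1/2$. Together these show that, for every $\epsilon\in[0,1]$, the best worst-case loss of a single rule of rate at most $\epsilon$ is
$$\Theta\big(\min\{K,\ K^{1/3}\epsilon^{-2/3}\}\big).$$
The tuning matters. Appendix B also shows that `k-swap` with uniformly distributed distances and $1/K\le\epsilon<1/4$ has worst-case loss $\Omega(\sqrt{K/\epsilon})$ for any weights.

The next theorem shows that the constant in Theorem 3 cannot be improved.

**Theorem 6.** *For every $K\ge2$ and $\gamma>0$, there are CTRs for a sufficiently large number of advertisers with the following property. For every policy there are values with $\mathrm{VCG}(v)>0$ such that, for every choice of an SNE for each rule,*
$$E[W]\le(1/H_K+\gamma)\,\mathrm{VCG}(v)\le(1/H_K+\gamma)\,\mathrm{OPT}(v).$$

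The proof, in Appendix C, uses $K$ kinds of ads. Ads of kind $k$ get clicks essentially only in the first $k$ slots and have value about $1/k$. The optimum uses one ad of each kind and obtains about $H_K$, while any one kind obtains about $1$. A policy might mix the kinds by giving different weights to identical ads. We prevent this by making the number of active ads of each kind unpredictable on a logarithmic scale.

## 7 Bounds on Revenue

Revenue is at most welfare, so Theorems 2 and 6 also limit revenue. No fixed weights without exploration can guarantee more than $1/K$ of the VCG revenue, and no policy can guarantee more than $1/H_K$ of it.

A small change to Algorithm 1 comes within a factor of four of the second bound. *Truncated* `k-shuffle` leaves the slots below depth $k$ empty.

**Theorem 7.** *For every choice of SNE at each depth, truncated `k-shuffle` has expected welfare at least $\mathrm{OPT}(v)/H_K$ and expected revenue at least $\mathrm{VCG}(v)/(4H_K)$.*

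*Proof.* The proof of Theorem 3 uses only the first $k$ ranks, so the welfare bound is unchanged.

The competitive prices $P_s$ are nonincreasing, since otherwise the holder of a slot would prefer a better and cheaper one. Fix $k$ with $2k-1\le K$ and $P_{2k-1}>0$. At least $k+1$ advertisers have a most preferred slot $s$ in $\{k,\dots,2k-1\}$. At depth $k$, each of them satisfies
$$\theta_i\ge v_ic_i^s\ge P_s\ge P_{2k-1}.$$
In any SNE one of them is ranked below $k$ and has utility zero. Thus $p_k\ge P_{2k-1}$, and the revenue is $\sum_{r\le k}p_r\ge kP_{2k-1}$.

Since $k\Pr(k)\ge1/(2H_K)$, the expected revenue is at least
$$\frac1{2H_K}\sum_{s\text{ odd}}P_s\ge\frac{\mathrm{VCG}(v)}{4H_K}.\qquad\square$$

## 8 Dealing with Contexts and Estimated Click-Through Rates

CTRs may depend on a context that advertisers cannot observe, and advertisers may not know one another's values. The search engine also has only estimates of the CTRs. Both algorithms tolerate these changes.

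Let the values and a context $\omega$ have any joint distribution with $E[\mathrm{OPT}]<\infty$. The CTRs are arbitrary functions of $\omega$, ordered as before, and $\mathrm{OPT}$ is computed separately in each context. The search engine runs one of the following:

- `k-shuffle`, with the depth independent of $(v,\omega)$, in which case put $L=H_K$;
- tuned `k-swap`, in which case put $L=15m/\epsilon$.

In place of the prescribed weights $w_i$ it uses weights with $w_i\le\hat w_i\le\kappa w_i$. A common scaling of the weights changes nothing, so CTR estimates that are accurate within a factor $\sqrt\kappa$ suffice.

**Theorem 8.** *(a) If the advertisers play an SNE for each realization of the values, context, and rule, then $E[\mathrm{OPT}]\le\kappa L\,E[W]$.*

*(b) Suppose instead that the bids are random variables with $b_i\le v_i$, and that no advertiser would gain in expectation by always bidding $v_i/2$ while the other bids stay fixed. Then $E[\mathrm{OPT}]\le4\kappa L\,E[W]$.*

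Part (b) covers Bayes–Nash and coarse correlated equilibria without overbidding, whether or not bids can depend on the context or the depth.

*Proof.* A certificate for the weights $\hat w$ is also one for $w$, because $q_r/\hat w_i\le q_r/w_i$. Its value for $w$ is at most $\kappa$ times its value for $\hat w$. Theorems 3 and 4 now give (a).

For (b), fix a realization. Let $\pi$ be the ranking, let $q_r$ be the score at rank $r$, and let $u_i\ge0$ be the utility that $i$ would obtain by bidding $v_i/2$. If $\hat w_iv_i/2>q_r$, this bid wins rank $r$ or better at a price of at most $v_i/2$ per click, so $u_i\ge x_i^rv_i/2$. Otherwise $v_i/2-q_r/\hat w_i\le0$. In both cases (2) holds for $z=v/2$ and the weights $\hat w$.

This certificate has $R=\sum_{r\le K}x_{\pi(r)}^rb_{\pi(r)}\le W$. By assumption, $E[U]$ is at most the advertisers' actual total expected utility, which is at most $E[W]$. Hence
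$$\tfrac12E[\mathrm{OPT}]\le\kappa L\,E[U+R]\le2\kappa L\,E[W].\qquad\square$$

Tuned `k-swap` with $\epsilon<1/2$ shows every ad in every slot with positive probability, so it also gathers the data needed to estimate its own weights. The `k-shuffle` policy does not show losers. Running `k-swap` in its place with probability $\eta$ provides those observations and multiplies the bound on the loss by $1/(1-\eta)$.

## 9 Conclusion

When CTRs need not be factorable, the best worst-case loss of a single weighted ranking is exactly $K$ without exploration. It is of order $K^{1/3}$ with fixed weights and swaps at a constant rate, and exactly $H_K$ when the rule is also randomized. The swaps introduced to learn CTRs thus remain useful after learning has ended.

Our guarantees concern equilibria of the auction with exploration in place, and do not say that earlier bids remain in equilibrium. Several questions are left open. The proof of Theorem 6 uses very many advertisers, and better guarantees may be possible when $N$ is close to $K$. We have not determined the best revenue guarantee for fixed weights, or the effect of letting swaps depend on which ads hold the ranks.

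# Appendix

## A Proof of Theorem 1

We use the following existence theorem [3, 14]. Suppose that each unit-demand buyer's utility for each good is continuous, strictly decreasing in its price, and negative at high enough prices, and that buying nothing gives utility zero. Then there are nonnegative prices and a matching such that every buyer gets a most preferred option and unsold goods have price zero.

The ranks $r\le K$ that are shown with positive probability form an initial segment $\{1,\dots,K'\}$. Treat them as goods, and give advertiser $i$ the utility
$$x_i^r(\theta_i-p)-x_i^{K+1}\theta_i$$
for good $r$ at price $p$. Take competitive prices $p_r$ and a matching. An unsold good is free, and so gives every buyer nonnegative utility. We may therefore give it to an unmatched buyer. If $K'<K$, no position after $K'$ is ever shown. Fill those positions with the unmatched buyers, at price zero.

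The prices are nonincreasing. Indeed, if $i$ holds rank $r+1\le K'$, then $\theta_i\ge p_{r+1}$, and $p_r<p_{r+1}$ would make rank $r$ strictly better for $i$.

Give rank 1 the score $p_1$, give rank $r+1$ the score $p_r$ for each $r\le K$, and give all other ads score zero. These bids and this ordering form an SNE. □

## B Proof of Theorem 5

Let $\rho=K^{1/3}\epsilon^{-2/3}$. Then
$$\rho\le K,\qquad\epsilon\rho\ge1,\qquad K=\epsilon^2\rho^3.$$
If $\rho<448$, any positive values prove the claim, so assume $\rho\ge448$.

### The Advertisers

There are three kinds of ads: flat ($F$), intermediate ($I$), and steep ($S$). An ad of kind $X$ has CTR $1$ in slot 1 and CTRs in $[\lambda_X/2,\lambda_X]$ in the other slots, where
$$\lambda_F=1/8,\qquad\lambda_I=1/\rho,\qquad\lambda_S=1/K^2.$$
Take $2K+1$ ads of each kind. Add dummy steep ads, whose value is always zero, until $N=16K^5+K$.

Fix a rule of rate at most $\epsilon$. Let $y_X$ be the median of $1/w_i$ over the $2K+1$ ads of kind $X$. Call such an ad *heavy* if $1/w_i\le y_X$ and *light* if $1/w_i\ge y_X$. There are at least $K+1$ of each. A heavy ad with weighted value $\theta$ has value at most $\theta y_X$. A light ad with value $y_X/2$ has weighted value at most $1/2$.

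In every profile below, one heavy flat ad, the *guard*, has weighted value $2$. All other weighted values are at most $1$, and ads that are not mentioned have value zero. The guard contributes at most $2y_F$ to welfare.

**Lemma 3.** *In any SNE of such a profile, slot 1 shows an ad other than the guard with probability at most $4\epsilon$.*

*Proof.* This is trivial if $\epsilon\ge1/4$. Otherwise it suffices to show that the guard holds rank 1. If another ad holds it, then $p_1\le1$ by (1), and the guard's weighted utility $x^1(2-p_1)$ for rank 1 is at least $1-\epsilon>3/4$. In any other position its weighted utility is at most $2(\epsilon+1/8)<3/4$. This contradicts equilibrium. □

Suppose that, for some $L\le K/448$, every value profile has an SNE with $\mathrm{OPT}\le LW$.

### Flat and Intermediate Ads Must Have Large Weights

Let $X\in\{F,I\}$. Take the guard, $K+1$ heavy steep ads of weighted value $1$, and $K$ further light ads of kind $X$ with value $y_X/2$. Showing the last group gives
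$$\mathrm{OPT}\ge K\lambda_Xy_X/4\ge y_X/4.$$

Apply Lemma 2 with $\tau=1$, $\alpha=1/2$, and $c_{\min}=1/(2K^2)$. Each of the $K$ light ads is shown with probability at most $1/(4K^2)$. Together they contribute at most $y_X/(8K)\le\mathrm{OPT}/(2K)$.

By Lemma 3, the steep ads receive at most $4\epsilon+K\lambda_S\le5\epsilon$ expected clicks in total. Hence
$$W\le2y_F+5\epsilon y_S+\mathrm{OPT}/(2K).$$
Since $\mathrm{OPT}\le LW$ and $L\le K$, we obtain
$$K\lambda_Xy_X/8\le L(2y_F+5\epsilon y_S).\tag{6}$$
For $X=F$ this gives $7y_F\le2y_F+5\epsilon y_S$, so $y_F\le\epsilon y_S$. Substituting into (6),
$$y_F\le\frac{448L\epsilon}{K}\,y_S,\qquad y_I\le\frac{56L\epsilon\rho}{K}\,y_S.\tag{7}$$

### Large Weights Exclude a Valuable Steep Ad

Now take $L=\rho/448$. Then (7) gives
$$y_F\le\frac{y_S}{\epsilon\rho^2}\le\frac{y_S}{\rho},\qquad\epsilon y_I\le\frac{y_S}{8\rho}.$$
Let $h=\lceil\epsilon\rho\rceil$, so that $h\le\min\{K,2\epsilon\rho\}$. Take the guard, $h$ heavy intermediate ads of weighted value $1$, and one light steep ad of value $y_S/2$. Then $\mathrm{OPT}\ge y_S/2$.

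Consider any SNE. By Lemma 3, one of the $h$ intermediate ads gets slot 1 with probability at most $4\epsilon/h\le4/\rho$. Its effective CTR, and hence its weighted utility, is at most $5/\rho$.

Let $r$ be the position of the steep ad. If $M(r,1)>0$, then $p_r\le1/2$ by (1). That intermediate ad would obtain weighted utility at least $M(r,1)/2$ in position $r$, so $M(r,1)\le10/\rho$. The steep ad therefore has effective CTR at most $11/\rho$.

The $h$ intermediate ads receive at most $4\epsilon+h/\rho\le6\epsilon$ expected clicks in total. Consequently
$$W\le2y_F+6\epsilon y_I+\frac{11y_S}{2\rho}\le\frac{9y_S}{\rho}.$$
Thus $LW\le9y_S/448<\mathrm{OPT}$ in every SNE. This contradiction proves the theorem. □

### Uniform Swapping Distances

Suppose the rule is `k-swap` with uniform distances and $1/K\le\epsilon<1/4$, and that it has loss $L$ on the same CTRs. If $L>K/448$, then $L>\sqrt{K/\epsilon}/448$. Otherwise (7) applies.

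Take only the guard and one light steep ad of value $y_S/2$. The guard holds rank 1, so the steep ad has effective CTR at most $\epsilon/K+1/K^2\le2\epsilon/K$. By (7),
$$\frac{y_S}{2}\le LW\le L(896L+1)\frac{\epsilon y_S}{K}.$$
Hence $L=\Omega(\sqrt{K/\epsilon})$. If $\rho<448$, then $K$ is bounded and this conclusion is trivial.

## C Proof of Theorem 6

We begin with the estimate that handles unequal weights on identical ads.

**Lemma 4.** *Draw $t$ uniformly from $\{1,\dots,D\}$, and then activate each element of a fixed finite set independently with probability $2^{-t}$. The number $X$ of active elements satisfies*
$$\Pr(1\le X\le K)\le(2K+4)/D.$$

*Proof.* Let the set have $\ell\ge1$ elements, and put $a=\ell2^{-t}$. Given $t$, we have $\Pr(X\ge1)\le a$. The binomial distribution also satisfies $E[1/(X+1)]\le1/a$, so
$$\Pr(X\le K\mid t)\le(K+1)/a.\tag{8}$$
Use the first bound for the values of $t$ with $a\le1$, and the second for the rest. The two geometric series sum to at most $2$ and $2(K+1)$. □

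### The Advertisers and Their Values

Fix a small $\delta\in(0,1/2)$. Choose integers $D$ and $Q$, and then $g>0$, so that
$$\frac{K(2K+4)}{D}\le\delta,\qquad\frac{K(K+1)2^D}{Q}\le\delta,\qquad(KQ)^2\,\frac{2g}{\delta}\le\delta.$$
For each $k\le K$, take $Q$ ads of kind $k$. Their CTRs lie in $[1-\delta,1]$ in slots $s\le k$, and in $[\delta/2,\delta]$ in slots $s>k$. Add dummy ads, with the CTRs of kind 1 and value zero, until
$$KQe^\delta\cdot\frac{2K}{(N-K)(1-e^{-g})\delta}\le\delta.\tag{9}$$
This fixes the CTRs.

We draw the values at random, independently for each kind and independently of the rule. For kind $k$, draw $\xi_k$ uniformly from $[0,\delta]$ and $t_k$ uniformly from $\{1,\dots,D\}$. Activate each of its $Q$ ads independently with probability $2^{-t_k}$. Active ads of kind $k$ have value $e^{\xi_k}/k$, and all other ads have value zero.

### One Kind Takes the Page

Fix any rule. Each of the following events fails with probability at most $\delta$.

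1. *Every kind has at least $K+1$ active ads.* This follows from (8) and the choice of $Q$.
2. *The weighted values of any two active ads of different kinds differ by a factor of more than $e^g$.* For a fixed pair, the logarithm of the ratio lies in $[-g,g]$ with probability at most $2g/\delta$. Take a union bound over pairs.
3. *For each kind, the number of its active ads whose weighted value exceeds that of every active ad of another kind is either zero or at least $K+1$.* Condition on all the $\xi$'s and on the activations of the other kinds. The ads that would qualify if active then form a fixed set, so Lemma 4 applies. Take a union bound over kinds.

Suppose that all three events hold, and let $k$ be the kind of an ad with the largest weighted value. At least $K+1$ active ads of kind $k$ exceed every active ad of another kind by a factor of $e^g$. By Lemma 2 and (9), the other kinds contribute at most $\delta$ to welfare in any SNE. Ads of kind $k$ receive at most $k+K\delta$ expected clicks in total, each worth at most $e^\delta/k$. Therefore
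$$W\le e^\delta(1+K\delta)+\delta.$$
If one of the events fails, we still have $W\le Ke^\delta$.

### Averaging

Let $\Phi$ be the applicable one of these two upper bounds. It depends only on the rule and the values, and it bounds the welfare of every SNE. For any policy, averaging over both the rule and the values gives
$$E[\Phi]\le e^\delta(1+K\delta)+\delta+3\delta Ke^\delta.$$

When the first event holds, each kind $k$ has an active ad with no slot in the competitive allocation, so $P_k\ge(1-\delta)/k$. Hence
$$E[\mathrm{VCG}(v)]\ge(1-\delta)^2H_K.$$

For $\delta$ small enough, depending only on $K$ and $\gamma$, we have $E[\Phi]<(1/H_K+\gamma)E[\mathrm{VCG}(v)]$. Some value profile therefore satisfies
$$E[\Phi\mid v]<(1/H_K+\gamma)\,\mathrm{VCG}(v).$$
For this profile $\mathrm{VCG}(v)>0$, and the bound in the theorem holds for every choice of equilibria. □
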